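# A short proof of the moment theorem for positive spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

The parametric deconvolution method of Li and Speed rests on a form of Carathéodory's theorem. If the smallest eigenvalue of a Hermitian Toeplitz matrix is simple, the polynomial formed from its eigenvector has distinct roots on the unit circle, and the matrix entries are the moments of a constant baseline plus positive spikes at those roots. We give a short, self-contained proof. Removing one linear factor from the polynomial leaves a vector that the shifted matrix sends to a geometric progression. Two substitutions in this identity locate the roots, separate them, and supply the positive heights. Applied to an eigenvector of least degree, the same argument covers a multiple smallest eigenvalue. We then derive the central limit theorem for the moment estimates, for known model order and i.i.d. errors of finite variance, correcting a normalization in its covariance. The point spread function is normalized to have positive integral.

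## 1 Introduction and background

A signal made of a few positive spikes remains identifiable after blurring, provided the blur preserves enough of its low Fourier coefficients. Li and Speed [9] turned this fact into a deconvolution method for DNA sequencing traces. Following Pisarenko [10], they arrange the deblurred coefficients in a Toeplitz matrix. Its smallest eigenvalue estimates the baseline, and the roots of the corresponding eigenvector, read as a polynomial, estimate the spike locations.

The main theorem behind the method is the correspondence between spike trains and Toeplitz matrices in their Theorems 3.1 and 3.2, restated as their Theorem 7.1. Its difficult half concerns arbitrary, and hence noisy, coefficients. When the smallest eigenvalue is simple, the roots still lie exactly on the unit circle, they are distinct, and positive spikes placed there reproduce all the given moments. The result goes back to Carathéodory [1]. Li and Speed do not prove this half, and refer to Grenander and Szegő [6] and to earlier work of Li.

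Several proofs are known. The algebraic proof in [6], outlined in [3], obtains the locations from a determinantal polynomial and the heights from its quotients by linear factors. Curto and Fialkow [5] work with the recursive structure of singular moment matrices. Connes and van Suijlekom [4] locate the roots using a quotient algebra and its GNS representation. The shortest complete proof we know is the one given by Yang and Xie [13, Theorem 1]; see also [2]. It takes a Gram factorization of the matrix, applies a theorem on equal Gram matrices to obtain a unitary shift, diagonalizes the shift, and counts ranks.

The closest precedent for our argument is in the theory of orthogonal polynomials on the circle. Treating a Toeplitz form as a scalar product on polynomials, and dividing out a root, are classical devices; see Landau [8]. Jones, Njåstad and Thron [7] construct positive quadrature rules at the zeros of para-orthogonal polynomials. In particular, the recursion behind our identity (9) appears in Wong [12, Section 2], who relates it to an argument of Szegő. There the roots have already been placed on the circle by a separate argument, and their simplicity is deduced from an orthonormal expansion.

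Our simplification is to run this recursion in the singular Toeplitz form itself, before the roots have been located. The resulting identity then holds in high enough degree to be applied to the eigenvector polynomial. It therefore proves all the assertions together, with no orthogonal polynomials, matrix factorization or unitary operator. We use only the fundamental theorem of algebra and elementary facts about semidefinite forms.

Section 2 fixes the model, and Section 3 states the results under the numbers they have in [9]. Section 4 gives an example and compares the proofs. The proofs are in the appendix, where the central argument is the existence part of Theorem 5.1. We do not treat the likelihood and model selection procedures of [9].

## 2 The spike-convolution model

Let $w$ be a known real $C^2$ function vanishing outside $(-\kappa_1,\kappa_2)$, where $0<\kappa_1,\kappa_2<\pi$. Suppose that

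$$v_k=\frac1{2\pi}\int_{-\pi}^{\pi}w(t)e^{ikt}\,dt\neq0,\qquad |k|\le K_0 .$$

A spike-convolution signal of order $p$ is a function

$$y(t)=A_0+\sum_{j=1}^pA_j\,w(t-\tau_j),\qquad t\in[-\pi,\pi],\tag{1}$$

with real baseline $A_0$, heights $A_1,\dots,A_p>0$, and locations satisfying

$$-\pi+\kappa_1<\tau_1<\dots<\tau_p<\pi-\kappa_2 .\tag{2}$$

We take $v_0>0$ throughout. This convention is implicit in [9], and is needed for the baseline to be the *smallest* eigenvalue. It loses no generality: if $v_0<0$, replace $(y,w,A_0)$ by $(-y,-w,-A_0)$.

Let $1\le m\le K_0$. Given numbers $f_k$, $|k|\le m$, with $f_{-k}=\overline{f_k}$, we put

$$g_k=f_k\,v_0/v_k,\qquad G_m=(g_{l-k})_{k,l=0,\dots,m}.\tag{3}$$

The matrix $G_m$ is Hermitian and Toeplitz. We identify a vector $(\alpha_0,\dots,\alpha_m)^T$ with the polynomial $\sum_k\alpha_kz^k$, so that an eigenvector has a degree and roots. We write $\delta_0=1$ and $\delta_k=0$ for $k\ne0$.

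## 3 The trigonometric moment estimates

The first theorem recovers a signal from its exact moments.

**Theorem 3.1** *Let $y$ be a signal (1) of order $m\le K_0$, and let $f_k=\frac1{2\pi}\int_{-\pi}^\pi y(t)e^{ikt}\,dt$. Then the following hold.*

1. *For every $k$, $f_k=A_0\delta_k+v_k\sum_{j=1}^mA_je^{ik\tau_j}$.*
2. *The smallest eigenvalue of $G_m$ is $A_0$. It is simple, with eigenvector $\prod_{j=1}^m(z-e^{i\tau_j})$.*
3. *The heights are the unique solution of*

$$v_0\sum_{j=1}^mA_je^{ik\tau_j}=g_k-A_0\delta_k,\qquad k=0,\dots,m-1.\tag{4}$$

The converse does not assume that the moments come from a signal.

**Theorem 3.2** *Let $m\le K_0$, and let $f_k$, $|k|\le m$, be any complex numbers with $f_{-k}=\overline{f_k}$. Suppose that the smallest eigenvalue $A_0$ of $G_m$ is simple, with eigenvector $U$.*

1. *The polynomial $U$ has $m$ distinct roots on the unit circle. Write them as $e^{i\tau_j}$, with $-\pi<\tau_1<\dots<\tau_m\le\pi$.*
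2. *The system (4) has a unique solution, and $A_1,\dots,A_m>0$. If the $\tau_j$ satisfy (2), these parameters give the unique signal of order $m$ whose Fourier coefficients are $f_k$ for $|k|\le m$.*

Now suppose that we observe $Z_l=y(t_l)+\epsilon_l$ at $t_l=2\pi l/n$, where $l$ runs over the $n$ consecutive integers starting at $-\lfloor n/2\rfloor$. The order $p$ of $y$ is known, and $1\le p\le K_0$. The estimates of [9] are computed as follows, with $m=p$.

**Algorithm 3.1** *Moment estimates (Li and Speed).*

1. Compute $\hat f_k=n^{-1}\sum_lZ_le^{ikt_l}$, and form $\hat g_k$ and $\hat G_p$ by (3).
2. Let $\hat A_0$ be the smallest eigenvalue of $\hat G_p$, and let the $\hat\tau_j$ be the ordered arguments of the roots of its eigenvector.
3. Solve (4), with these estimates inserted, for $\hat A_1,\dots,\hat A_p$.

If the eigenvalue is multiple, give the estimates any fixed value. The proof below shows that the probability of this event tends to zero.

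Write $\theta=(A_0,A_1,\dots,A_p,\tau_1,\dots,\tau_p)^T$. In $\mathbb R^{2p+1}$, put

$$b=(1,0,\dots,0)^T,\qquad h(t)=(1,\cos t,\dots,\cos pt,\sin t,\dots,\sin pt)^T,$$

and define the square matrices

$$Q=\big(b,\ h(\tau_1),\dots,h(\tau_p),\ A_1h'(\tau_1),\dots,A_ph'(\tau_p)\big),\qquad J=Q\,\mathrm{diag}(1,v_0,\dots,v_0),$$

$$P=\frac{\sigma^2}{2}\,\mathrm{diag}\Big(2,\Big|\frac{v_0}{v_1}\Big|^2,\dots,\Big|\frac{v_0}{v_p}\Big|^2,\Big|\frac{v_0}{v_1}\Big|^2,\dots,\Big|\frac{v_0}{v_p}\Big|^2\Big).$$

**Theorem 3.3** *Suppose that the order $p\le K_0$ is known and that the errors are i.i.d. with mean zero and finite variance $\sigma^2$. Then $J$ is invertible, and*

$$\sqrt n\,(\hat\theta-\theta)\xrightarrow{d}N\big(0,\;J^{-1}PJ^{-T}\big).$$

We make two remarks. First, the third moment assumed in [9] is not needed.

Second, the covariance is printed there as $4\pi^2Q^{-1}PQ^{-T}$, which corresponds to the Jacobian $Q/(2\pi)$. When $\int w=1$, this agrees with ours outside the row and column of the baseline. Those entries need correcting, because $\partial g_0/\partial A_0$ equals $1$ rather than $1/(2\pi)$. As a check, take $p=1$. Then $\hat A_0=\hat g_0-|\hat g_1|$ has asymptotic variance $\sigma^2(1+\frac12|v_0/v_1|^2)$, whereas the printed formula gives $4\pi^2$ times this value.

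## 4 Example and discussion

### 4.1 A small example

Take $m=2$ and $(g_0,g_1,g_2)=(3,1+i,0)$. The smallest eigenvalue of $G_2$ is $1$, with eigenvector $U=(1-z)(1+iz)$. Removing the factor that vanishes at $i$ leaves $q=1-z$, and

$$q^*(G_2-I)=(1,-1,0)\begin{pmatrix}2&1+i&0\\1-i&2&1+i\\0&1-i&2\end{pmatrix}=(1+i)\,(1,\ i,\ i^2).$$

This is a geometric progression whose ratio is the removed root. The weight at that root is $q^*(G_2-I)q/|q(i)|^2=1$. The general proof is this same calculation.

### 4.2 Comparison with earlier proofs

The table shows what each route uses for the four assertions to be proved.

| Assertion | Unitary shift [13] | Orthogonal polynomials [7, 12] | Present proof |
|---|---|---|---|
| Nodes lie on the circle | Gram factorization and the theorem on equal Gram matrices | Szegő polynomials and the location of their zeros | Put $s=U$ in (9) |
| Nodes are distinct | Rank count | The recursion and a kernel expansion | Put $s=q$ in (9) |
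| Weights are positive | Spectral weights and rank count | Quadrature weights | The same substitution $s=q$ |
| All moments are matched | Diagonalization of the shift | Exactness of quadrature, then extension to the remaining moments | Interpolate the constant $1$ |

The saving comes from the range of (9). Although $q$ has degree $p-1$, the identity holds for all $s$ of degree at most $m$. This allows $s=U$, which locates the root. It also allows $s=z^p,\dots,z^m$, so the last moments need no extension argument. A multiple eigenvalue therefore needs no separate treatment, and the proof covers every singular positive semidefinite Toeplitz matrix.

## 5 Appendix

We first prove Carathéodory's theorem for any multiplicity. Theorem 7.1 of [9] is the case $p=m$, with $\rho_j=A_j/(2\pi)$.

**Theorem 5.1** *Let $G=(g_{l-k})_{k,l=0,\dots,m}$ be a Hermitian Toeplitz matrix. Up to the order of its terms, there is exactly one representation*

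$$g_k=A_0\delta_k+\sum_{j=1}^p\rho_ja_j^k,\qquad |k|\le m,\tag{5}$$

*with $A_0$ real, $0\le p\le m$, all $\rho_j>0$, and $a_1,\dots,a_p$ distinct points of the unit circle. The number $A_0$ is the smallest eigenvalue of $G$. Its eigenspace consists of the multiples of $\prod_{j=1}^p(z-a_j)$ of degree at most $m$, and so has dimension $m+1-p$.*

**Proof:** For real $A_0$ and polynomials $r,s$ of degree at most $m$, write

$$[r,s]=r^*(G-A_0I)\,s .\tag{6}$$

This form is conjugate linear in $r$. Since $G$ is Toeplitz,

$$[zr,zs]=[r,s]\qquad\text{when }\deg r,\ \deg s<m.\tag{7}$$

*Existence.* Let $A_0$ be the smallest eigenvalue, and let $U$ be a corresponding eigenvector of least degree, say $p$. Then $[U,s]=[s,U]=0$ for all $s$. The form is positive semidefinite, so $[q,q]=0$ only when $q$ lies in the eigenspace. Hence

$$[q,q]>0\qquad\text{for }q\neq0,\ \deg q<p.\tag{8}$$

If $p=0$, then $g_k-A_0\delta_k=[1,z^k]=0$ for $0\le k\le m$, and (5) holds with an empty sum. Let $p\ge1$. We cannot have $U=zq$, since (7) would give $[q,q]=0$, contrary to (8). So we may scale $U$ and factor it as $U=\prod_{j=1}^p(1-\bar a_jz)$.

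Remove any one factor, writing $U=(1-\bar az)\,q$. By (7),

$$0=[U,z^k]=[q,z^k]-a\,[q,z^{k-1}],\qquad k=1,\dots,m.$$

Thus $[q,z^k]=[q,1]\,a^k$, that is,

$$[q,s]=[q,1]\;s(a)\qquad\text{whenever }\deg s\le m.\tag{9}$$

Taking $s=q$ and then $s=U$ gives

$$[q,1]\,q(a)=[q,q]>0,\qquad\quad [q,1]\,q(a)\,(1-|a|^2)=[q,U]=0.\tag{10}$$

Hence $|a|=1$, so $a$ is the root of the removed factor. Also $q(a)\ne0$, so this root of $U$ is simple. Thus $a_1,\dots,a_p$ are distinct points of the circle.

Let $q_j=U/(1-\bar a_jz)$. Then $1=\sum_jq_j/q_j(a_j)$, because both sides have degree less than $p$ and agree at $a_1,\dots,a_p$. By (9) and (10), for $0\le k\le m$,

$$g_k-A_0\delta_k=[1,z^k]=\sum_{j=1}^p\frac{[q_j,1]}{\overline{q_j(a_j)}}\,a_j^k=\sum_{j=1}^p\frac{[q_j,q_j]}{|q_j(a_j)|^2}\,a_j^k .$$

This is (5) with positive weights. Conjugation gives it for negative $k$.

*Eigenspace and uniqueness.* Substituting any representation (5) into (6) gives

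$$[s,s]=\sum_{j=1}^p\rho_j\,|s(a_j)|^2 .$$

So $G-A_0I$ is positive semidefinite, and its kernel consists of the polynomials vanishing at every $a_j$. The kernel is nonzero because $p\le m$. This proves the assertions about the eigenvalue and its eigenspace, and shows that $G$ determines $A_0$, $p$ and the $a_j$. Equations (5) for $0\le k<p$ form a nonsingular Vandermonde system, which determines the $\rho_j$. ∎

**Proof of Theorem 3.1:** By (2), each $w(t-\tau_j)$ is supported inside $(-\pi,\pi)$. A change of variable shows that its $k$th Fourier coefficient is $v_ke^{ik\tau_j}$, which gives part 1. Therefore (5) holds with $p=m$, $a_j=e^{i\tau_j}$ and $\rho_j=v_0A_j>0$. Parts 2 and 3 follow from Theorem 5.1 and the Vandermonde system in its proof. ∎

**Proof of Theorem 3.2:** Apply Theorem 5.1 to $G_m$. The eigenspace has dimension one, so $p=m$ and $U$ is a constant multiple of $\prod_j(z-a_j)$. This gives part 1. Label the roots so that $a_j=e^{i\tau_j}$. By (5), the positive numbers $A_j=\rho_j/v_0$ solve the nonsingular system (4). If (2) holds, Theorem 3.1 and (5) show that the resulting signal has Fourier coefficients $g_kv_k/v_0=f_k$ for $|k|\le m$. The signal is unique because the representation (5) is unique. ∎

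**Proof of Theorem 3.3:** We use two standard results [11, Proposition 2.27 and Theorem 3.1].

- *Lindeberg–Feller theorem.* For each $n$, let the $X_{nl}$ be independent centered random vectors. If $\sum_l\operatorname{Cov}X_{nl}\to\Sigma$ and $\sum_lE\|X_{nl}\|^2\mathbf 1\{\|X_{nl}\|>\eta\}\to0$ for every $\eta>0$, then $\sum_lX_{nl}\xrightarrow{d}N(0,\Sigma)$.
- *Delta method.* If $\sqrt n(\hat\gamma-\gamma)\xrightarrow{d}X$ and $\Psi$ is differentiable at $\gamma$, then $\sqrt n(\Psi(\hat\gamma)-\Psi(\gamma))\xrightarrow{d}\Psi'(\gamma)X$.

Let $\gamma=(g_0,\operatorname{Re}g_1,\dots,\operatorname{Re}g_p,\operatorname{Im}g_1,\dots,\operatorname{Im}g_p)^T$, and define $\hat\gamma$ likewise. By Theorem 3.1,

$$\gamma=\Phi(\theta):=A_0b+v_0\sum_{j=1}^pA_jh(\tau_j),\qquad \Phi'(\theta)=J.$$

The function $y(t)e^{ikt}$ is Lipschitz on the circle, so its Riemann sums give $E\hat f_k-f_k=O(1/n)$. For $n>2p$, discrete orthogonality shows that $n^{-1/2}\sum_l\epsilon_lh(t_l)$ has covariance $\sigma^2\mathrm{diag}(1,\frac12,\dots,\frac12)$. The Lindeberg condition holds because $h$ is bounded and $E\,\epsilon_0^2\mathbf 1\{|\epsilon_0|>c\sqrt n\}\to0$ for each $c>0$. Multiplication by $v_0/v_k$ rotates the $k$th pair of real and imaginary parts and scales it by $|v_0/v_k|$. Therefore

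$$\sqrt n\,(\hat\gamma-\gamma)\xrightarrow{d}N(0,P).\tag{11}$$

Let $\Psi$ be the map from moments to parameters given by steps 2 and 3 of Algorithm 3.1. We check that it is smooth near $\gamma$. Recall that, by the implicit function theorem, a simple root of a polynomial depends smoothly on the coefficients.

1. The smallest eigenvalue is simple at $\gamma$. By continuity of the ordered eigenvalues it stays simple nearby, and so is smooth.
2. Its monic eigenvector has degree $p$. The other coefficients solve a linear system whose matrix is the leading $p\times p$ block of $G_p-A_0I$. This block is nonsingular by (8), so the coefficients are smooth.
3. By Theorem 3.2 the roots are simple and stay on the unit circle. None equals $-1$ at $\gamma$, so their ordered arguments are smooth nearby.
4. The heights solve the nonsingular system (4), and so are smooth.

The parameter set is open, and Theorem 3.1 says that $\Psi\circ\Phi$ is the identity on it. The chain rule gives $\Psi'(\gamma)J=I$. Since $J$ is square, it is invertible and $\Psi'(\gamma)=J^{-1}$. By (11), with probability tending to one $\hat\gamma$ lies in the neighborhood just considered, where $\hat\theta=\Psi(\hat\gamma)$. The delta method completes the proof. ∎
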